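# Finite ambiguity of phase retrieval for sharp-edged functions with an arbitrarily small gap in the support

Claude

*Autonomous unpublished manuscript*

It is shown that, for every compactly supported function of bounded variation on the line that jumps at both ends of its support, a gap of any prescribed length leaves only finitely many compactly supported solutions of the phase-retrieval problem, apart from trivial equivalences and the flipping of zeros common to the two parts. No separation condition is needed, and the position of the gap need not be known.

## INTRODUCTION

In one-dimensional phase retrieval one seeks a square-integrable, complex-valued function $f$ of compact support, given the modulus on the real axis of

$$F(z)=\int f(x)e^{-izx}\,dx .$$

By the theorem of Hofstetter[1] and Walther,[2] the compactly supported solutions arise by conjugating ("flipping") nonreal zeros of $F$. There are usually infinitely many such zeros, and then there is a continuum of solutions.

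Greenaway[3] and Bates[4] proposed that a gap in the support should almost always remove this ambiguity. Crimmins and Fienup[5] showed that flipping infinitely many zeros can preserve a gap. They then proved[6] that, when the parts of the support are sufficiently separated, the only ambiguities are reflection and the flipping of zeros common to all the parts. Their theorem holds for every function with such a support. For two parts, however, it requires the gap to be longer than each part.

Later work includes a reconstruction method for well-separated objects[7] and uniqueness for almost all discrete signals when additional time-domain information is given.[8] Xia and Xu[9] proved uniqueness, among indicator functions of finite unions of intervals, for almost every such function. Novikov and Xu[10] constructed large classes of ambiguous examples. None of these results limits the ambiguity of every function when the gap is small.

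In this paper it is shown that the description of Crimmins and Fienup survives for an arbitrarily small gap, with finitely many alternatives in place of their one or two. The only assumption is a condition on the zeros of $F$. It holds whenever $f$ has bounded variation and jumps at the two outer ends of its support, and there is no exceptional set of such functions. The number of alternatives can be exponentially large in the ratio of the extent of the support to the length of the gap.

The proof rests on a second theorem, about band-limited functions that are confined to finitely many choices at each sampling point. At any rate above the Nyquist rate, the number of such functions is bounded.

## EQUIVALENT SOLUTIONS AND FAMILIES

Write $\tilde g(x)=\overline{g(-x)}$ and $G^*(z)=\overline{G(\bar z)}$, so that $G^*$ is the transform of $\tilde g$. The functions $Cg(x+c)$ and $C\tilde g(x+c)$, with $|C|=1$ and $c$ real, are *equivalent* to $g$.

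Let $[0,L]$ be the smallest interval containing the support of $f\ne0$. Suppose that $g\in L^2$ has compact support and that $|G|=|F|$ on the real axis, that is, $GG^*=FF^*$. By Titchmarsh's convolution theorem[11] the support of $g$ also has extent $L$. We translate it into $[0,L]$, and from now on a *solution* means a function normalized in this way.

Suppose that a solution $g$ vanishes on an open interval $J\subset(0,L)$, called a *gap*. Let $g_1$ and $g_2$ be its parts to the left and right of $J$. Let $B$ be the set of nonreal zeros common to $G_1$ and $G_2$. Two solutions $g$ and $h$ that vanish on $J$ are in the same *family at $J$* if

$$H_1=\Phi G_1,\qquad H_2=\Phi G_2,\qquad\text{where }\Phi=H/G. \tag{1}$$

Since $\Phi\Phi^*=1$, the zeros of $\Phi$ are the conjugates of its poles. By Eqs. (1) the poles lie in $B$. Thus the members of a family differ only by a constant phase and by flips of common zeros, as in conclusion (a) of the theorem of Ref. 6. If $B$ is finite, the family is finite up to constant phases. If $B$ is empty, it consists of the functions $Cg$.

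## THE THEOREMS

Let $0<\gamma<L$. Zeros are counted with multiplicity throughout.

*Zero Condition for $\gamma$:* There is a collection $Z$ of zeros of $F$, lying in a strip $|\operatorname{Im}z|\le H_0$, with at most $m$ real parts in any interval of length 1, such that

$$d=\liminf_{T\to\infty}\frac{\#\{z\in Z:|\operatorname{Re}z|\le T\}}{2T}>\frac{L-\gamma}{2\pi}.$$

Call $f$ *sharp-edged* if it has bounded variation and $f(0+)f(L-)\neq0$. Such a function satisfies the zero condition for every $\gamma$. To see this, note that $izF(z)=\int e^{-izx}df(x)$ is bounded in horizontal strips. It tends uniformly to $f(0+)$ as $\operatorname{Im}z\to-\infty$, and its product with $e^{iLz}$ tends uniformly to $-f(L-)$ as $\operatorname{Im}z\to+\infty$. Hence all the zeros lie in a strip, and Jensen's inequality bounds their number over each unit interval. Their density is $L/2\pi$.[11] The same reasoning applies if a distributional derivative of $f$ is sharp-edged.

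**Theorem 1:** *Let $f$ satisfy the zero condition for $\gamma$. In particular, $f$ may be any sharp-edged function and $\gamma$ may be arbitrarily small.*

*(a) For each interval $J\subset(0,L)$ of length $\gamma$, the solutions that vanish on $J$ form at most $M$ families at $J$. Here $M$ depends only on $H_0$, $m$, and $d-(L-\gamma)/2\pi$.*

*(b) There are finitely many solutions $g^{(i)}$, with gaps $J_i$, that have the following property. Every solution with a gap $J$ of length $\gamma$, wherever it is located, belongs to the family of some $g^{(i)}$ at $J_i$, with $J_i\subset J$.*

The proof is given in Appendix A. Applying part (a) to each gap of a support gives the counterpart of the theorem of Ref. 6 without the separation condition.

**Corollary 1:** *Let $f$ be sharp-edged, and let $A\subset[0,L]$ be a union of $N\geq2$ disjoint closed intervals that contains the support of $f$. There are finitely many solutions $g^{(i)}$ supported in $A$ such that every solution $g$ supported in $A$ satisfies, for some $i$,*

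$$G_n=\Phi\,G_n^{(i)},\qquad n=1,\dots,N,\qquad \Phi=G/G^{(i)}.$$

*The subscript $n$ refers to the part in the $n$th interval.*

The next statement follows from part (b) and the remarks after Eqs. (1).

**Corollary 2:** *Let $f$ be sharp-edged and let $0<\gamma<L$. Only finitely many inequivalent solutions have a gap of length $\gamma$ for which $B$ is empty or finite.*

Finiteness cannot be improved to uniqueness. Take distinct $a_1,\dots,a_N\in(0,1)$, and form the $2^N$ polynomials $P(\zeta)=\sum c_k\zeta^k$ whose $j$th factor is either $1-a_j\zeta$ or $a_j-\zeta$. They all have the same modulus on $|\zeta|=1$. For $0<\eta<1$, the sharp-edged functions $\sum c_k1_{[k,k+\eta]}$ therefore have the same Fourier modulus. Each has the gap $(\eta,1)$, with $B$ empty. The ratios $G_1/G=P(0)/P(e^{-iz})$ are distinct. Thus there are at least $2^N$ families, while $L/\gamma$ is as close to $N$ as we please.

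To state the second theorem, fix $r,H>0$ and positive integers $m,p$. A *cell system* consists of the following:

- Closed rectangles $Q=I_Q\times[-H,H]$ in the complex plane, with disjoint interiors and $2r\le|I_Q|\le1$. The midpoint of $I_Q$ is denoted by $t_Q$.
- For each cell $Q$, an integer $n_Q$ with $0\le n_Q\le m$.
- For each cell $Q$ and each *label* $c\in\{1,\dots,p\}$, a collection $Z(Q,c)$ of $n_Q$ points of $Q$, repetitions allowed, at distance at least $r$ from $\partial Q$.

Its density is $d=\liminf_{T\to\infty}(2T)^{-1}\sum_{|t_Q|\le T}n_Q$.

A *list of bandwidth $\beta$* is a set of distinct entire functions $U_j$, each carrying a label $c_j(Q)$ at every cell, whose differences $V_{jk}=U_j-U_k$ have two properties:

1. $V_{jk}$ is bounded on the real axis and has exponential type at most $\pi\beta$.
2. If $c_j(Q)=c_k(Q)=c$, then $V_{jk}$ vanishes on $Z(Q,c)$, with multiplicities.

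**Theorem 2:** *For every $\delta>0$ there is an $M=M(r,H,m,p,\delta)$ such that every list with $d\ge\beta+4\delta$ has at most $M$ members.*

The proof is given in Appendix B. Placing one real point in each cell, and letting the label record the value there, gives the following.

**Corollary 3:** *Let $\Lambda\subset\mathbb R$ be uniformly separated, with $\liminf\#(\Lambda\cap[-T,T])/2T=d>\beta$. Prescribe $p$ complex values at each point of $\Lambda$. Consider the entire functions of type at most $\pi\beta$, bounded on $\mathbb R$, that take a prescribed value at every point of $\Lambda$. Their number is bounded in terms of $p$, $d-\beta$, and the separation.*

In particular, unsigned samples of a real band-limited function leave a bounded number of possibilities at any rate above the Nyquist rate. Thakur[12] showed that uniqueness up to sign requires twice that rate.

A classical relative of Theorem 2 is Szegő's theorem[13] that a sequence with finitely many values and a spectral gap is periodic; see also Ref. 14. Here the permitted values vary from point to point and may be arbitrarily close together, which is the main difficulty. Theorem 2 is also an analytic counterpart of list decoding of Reed–Solomon codes. Over prime fields, and for arbitrary evaluation points, Jeronimo[15] obtained lists of size polynomial in the block length up to capacity, building on work of Brakensiek, Chen, Putterman, Zhang, and Zheng. Those algebraic methods are not used here, since we need a bound that does not grow with the number of points. The use of subharmonic limits of rescaled logarithms is familiar from value-distribution theory.[16]

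## CONCLUSIONS

For a sharp-edged object, any gap reduces the continuum of zero flips to finitely many families. Within a family, only the common-zero ambiguity remains, and it is already present for widely separated parts. A large separation is thus needed only to make the number of families small.

For nonnegative objects the gap can sometimes be read from the data. Suppose that $f\ge0$ is sharp-edged and that its autocorrelation vanishes on an open interval $J\subset(0,L)$. If $g\geq 0$ in $L^2$ has the same Fourier modulus, then all differences of points of its support lie in the support of that autocorrelation. Hence $g$ has compact support and, once normalized, vanishes on $J$. The nonnegative solutions therefore form finitely many families, with no support constraint imposed.

The proof uses compactness and gives no explicit value for $M$. It does not address noise. It also leaves open whether the zero condition can be dropped and whether $M$ can be bounded in terms of $L/\gamma$ alone.

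## APPENDIX A. PROOF OF THEOREM 1

Let $J=(s,s+\gamma)$. For a solution $g$ that vanishes on $J$, put

$$U=G_1G^*=FF^*-G_2G^*. \tag{2}$$

The function $g_1*\tilde g$ is supported in $[-L,s]$, and $g_2*\tilde g$ is supported in $[s+\gamma-L,L]$. By the two expressions in Eq. (2), the difference of any two such functions $U$ is the transform of a continuous function supported in $[s+\gamma-L,s]$. This interval has length $L-\gamma$. After all the $U$ are multiplied by one fixed exponential, property 1 holds with $\beta=(L-\gamma)/2\pi$.

Moreover, $U=FF^*G_1/G$. Hence two solutions give the same $U$ exactly when they are in the same family at $J$. Choose one solution from each family.

Let $r=1/(4m)$ and $H=H_0+1$. Let the $I_Q$ be the components of the union of the intervals $[\operatorname{Re}z-r,\operatorname{Re}z+r]$, $z\in Z$. A component containing $m+1$ real parts would contain $m+1$ of them within a length $1/2$, which is impossible. So $Q$ contains $n_Q\le m$ points of $Z$, and $|I_Q|\le1/2$.

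Let the $Z(Q,c)$ run through the collections obtained by conjugating some of these $n_Q$ points, with $p=2^m$. Since $GG^*=FF^*$, the function $G^*$ vanishes on at least one of them, and so does $U$. Give $U$ the corresponding label. Then property 2 holds, and Theorem 2 proves part (a).

For part (b), choose $\gamma'<\gamma$ for which the zero condition still holds. Choose finitely many intervals of length $\gamma'$ in $(0,L)$ so that every subinterval of length $\gamma$ contains one of them. Apply part (a) to each. ∎

## APPENDIX B. PROOF OF THEOREM 2

We attach an energy to a list and a scale, and take very large lists whose energy is nearly minimal. On passing to smaller scales, many members must become exponentially close to one another. We show that a large group of them does so at the same scale, and that this is incompatible with minimality.

Throughout, $z=x+iy$,

$$P_z(t)=\frac{y}{\pi|t-z|^2},\qquad d\omega=P_i(t)\,dt,\qquad \kappa(t)=(1+t^2)^{-3}.$$

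The constants $C,C_1,C_2$ depend only on $r,H,m,p,\delta$. Lists are finite and have at least two members.

### 1. Potentials

We use the following facts about Cartwright's class (Ref. 17, Lectures 16 and 17). Let $V\not\equiv0$ be bounded on $\mathbb R$ and of type at most $\pi\beta$. Then $\log|V|\in L^1(\omega)$, and the zeros $\lambda$ of $V$ have a density $\beta_V\le\beta$. For $y>0$, the function $u(z)=\int P_z\log|V|\,dt+\pi\beta y$ satisfies $\log|V(x\pm iy)|\le u(z)$ and

$$\frac1\pi\,\partial_yu(z)=\beta-\beta_V+\sum_\lambda P_{z+i|\operatorname{Im}\lambda|}(\operatorname{Re}\lambda). \tag{3}$$

Equation (3) is obtained by differentiating the product representation of $V$ with all zeros flipped into the closed lower half-plane.

For a list $\mathcal S$ define

$$u_{\mathcal S}(t)=\log\max_{j,k\in\mathcal S}|V_{jk}(t)|,\qquad u_{\mathcal S}(z)=\int P_zu_{\mathcal S}\,dt+\pi\beta y,\qquad b_{\mathcal S}=\frac1\pi\partial_yu_{\mathcal S},$$

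and put $u_{\mathcal S}(\bar z)=u_{\mathcal S}(z)$. For $\mathcal S=\{j,k\}$ we write $u_{jk}$ and $b_{jk}$. If $j,k\in\mathcal S\subset\mathcal L$, then

$$\log|V_{jk}|\le u_{jk}\le u_{\mathcal S}\le u_{\mathcal L}.$$

We have $b_{\mathcal S}\ge0$. Indeed, $u_{\mathcal S}(t+is)\ge\max u_{jk}(t+is)\ge u_{\mathcal S}(t)$ for $s>0$ by Eq. (3), and

$$u_{\mathcal S}(z+is)-u_{\mathcal S}(z)=\int P_z(t)\,[u_{\mathcal S}(t+is)-u_{\mathcal S}(t)]\,dt. \tag{4}$$

For $\mathcal S\subset\mathcal L$ and $\psi=u_{\mathcal L}-u_{\mathcal S}\geq0$, define the *defect*

$$D^{\mathcal L}_{\mathcal S}(z)=\int\psi(t)\frac{y^4}{|t-z|^6}\,dt .$$

It measures how much smaller the differences within $\mathcal S$ are than those within $\mathcal L$, near $x$ and at scale $y$.

**Lemma 1:** *Write $D=D^{\mathcal L}_{\mathcal S}$. Then*

$$b_{\mathcal S}\le b_{\mathcal L}+D,\qquad \psi(z)/y\le2\pi b_{\mathcal L}(z)+2D(z). \tag{5}$$

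*Moreover, $D(z')\le324D(z)$ when $|z'-z|=y/2$.*

*Proof.* The quantities $\pi\psi(z)/y$, $\pi\partial_y\psi(z)$, and $D(z)$ are the integrals of $\psi(x+yt)/y$ against $(1+t^2)^{-1}$, $q(t)=(t^2-1)(1+t^2)^{-2}$, and $\kappa(t)$, respectively. We have

$$-q\le\kappa,\qquad (1+t^2)^{-1}\le2q+4\kappa,\qquad \partial_y\psi=\pi(b_{\mathcal L}-b_{\mathcal S})\le\pi b_{\mathcal L}.$$

These give (5). The last assertion follows from $\operatorname{Im}z'\le3y/2$ and $|t-z'|\ge|t-z|/2$. ∎

Let $\nu_{\mathcal L}(Q)$ be the number of labels that members of $\mathcal L$ use at $Q$, and put

$$n(z)=\sum_Qn_QP_z(t_Q),\qquad \nu_{\mathcal L}(z)=\sum_Q\nu_{\mathcal L}(Q)P_z(t_Q).$$

Both are harmonic, and both are at most some $C_1$ for $y\ge1$. With $\theta=\delta/C_1$, the *energy* is the harmonic function

$$e_{\mathcal L}=b_{\mathcal L}-n+\theta\nu_{\mathcal L}.$$

### 2. Rescaling and interpolation

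Consider a sequence of lists $\mathcal L$ and points $z$ with $y\to\infty$ and $b_{\mathcal L}(z)\le C_1$. The cell systems and bandwidths may vary, and the index of the sequence is suppressed. Put $z'=x+y\zeta$ and

$$\hat u_{\mathcal S}(\zeta)=\frac{u_{\mathcal S}(z')-a-\alpha\operatorname{Re}z'}{y},\qquad \hat V_{jk}(\zeta)=e^{-a-\alpha z'}V_{jk}(z').$$

The real numbers $a,\alpha$ are chosen so that $\hat u_{\mathcal L}$ has value $\pi b_{\mathcal L}(z)$ and horizontal derivative $0$ at $\zeta=i$. Then $y^{-1}\log|\hat V_{jk}|\le\hat u_{jk}$, with equality on $\mathbb R$.

**Lemma 2:** *The functions $\hat u_{\mathcal S}$ with $D^{\mathcal L}_{\mathcal S}(z)\le1$ are locally uniformly bounded above. They form a relatively compact family, both for locally uniform convergence off $\mathbb R$ and in $L^1_{\rm loc}(\mathbb R)$. A limit $v$ is harmonic off $\mathbb R$, is nondecreasing in $|\operatorname{Im}\zeta|$, and has boundary values $v(t)=\lim_{s\downarrow0}v(t+is)$.*

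*If $\hat u_{\mathcal L}\to u$ and $\hat u_{\mathcal S}\to v$, then $D^{\mathcal L}_{\mathcal S}(z)\to\int(u-v)\kappa\,dt$. Also $(u-v)(i)\le C$, and in the upper half-plane $u-v$ is the Poisson integral of its boundary values plus a nonnegative multiple of $\operatorname{Im}\zeta$.*

*Proof.* By (5), the nonnegative harmonic function $\hat u_{\mathcal L}-\hat u_{\mathcal S}$ is bounded at $i$. Hence $\hat u_{\mathcal S}$ has bounded value and gradient at $i$. Its vertical derivative is nonnegative, so Harnack's inequality gives a normal family. Monotonicity gives the upper bound near $\mathbb R$.

By Eq. (4), the nonnegative function $\hat u_{\mathcal S}(t+is)-\hat u_{\mathcal S}(t)$ has $\omega$-integral at most $Cs$ for $s\le1$. This gives the assertions about boundary values. The remaining assertions follow because $\hat u_{\mathcal L}-\hat u_{\mathcal S}$ is nonnegative, is bounded in $L^1(\omega)$, and converges in $L^1_{\rm loc}$. ∎

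Along a subsequence, the measures with masses $n_Q/y$ at the points $(t_Q-x)/y$ converge vaguely to a measure with bounded density, denoted by $n(t)$. Then $n(x+y\zeta)$ converges to the Poisson integral of this density. The same holds for $\nu_{\mathcal L}$ and $\nu_{\mathcal S}$.

We also use the standard compactness properties of subharmonic functions (Ref. 18, Sec. 3.2). A sequence $w_l$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $w$. Along that subsequence:

- The Riesz measures $\Delta w_l/2\pi$ converge vaguely.
- The convergence holds in $L^1$ on line segments.
- $\limsup w_l(\zeta_l)\le w(\zeta)$ whenever $\zeta_l\to\zeta$.

**Lemma 3:** *Take some cells lying over an interval of length $\ell\ge1$ and center $x_0$. For each take a label $c_Q$ and a function $\varphi_Q$, holomorphic near $Q$, with $|\varphi_Q|\le1$ on $Q$. There is a polynomial $q$ such that each $q-\varphi_Q$ vanishes on $Z(Q,c_Q)$ and $|q(z)|\le e^{C_2\ell}$ for $|z-x_0|\le\ell$.*

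*Proof.* Let $\Pi$ be the monic polynomial whose zeros are the points of all the $Z(Q,c_Q)$. Its degree $N$ is at most $C\ell$. Hermite's formula

$$q(z)=\sum_Q\frac1{2\pi i}\oint_{\partial Q}\frac{\varphi_Q(\xi)}{\Pi(\xi)}\,\frac{\Pi(\xi)-\Pi(z)}{\xi-z}\,d\xi$$

gives the interpolant. The $l$th nearest zero to a point $\xi\in\partial Q$ is at distance at least $l/C$, so $|\Pi(\xi)|\ge N!/C^N$. The divided difference is at most $N(C\ell)^{N-1}$. The bound follows from $(C\ell)^N/N!\le e^{C\ell}$. ∎

### 3. A defect cannot arise at a regular point

Fix $\mathcal L$ and $j\in\mathcal L$. For a label $c=c_k(Q)$ used in $\mathcal L$, define its *depth* as seen from $j$ by

$$h_j(Q,c)=\sup_\varphi\ \min_{\xi\in Q}\,\bigl[u_{\mathcal L}(\operatorname{Re}\xi+2i)-\log|\varphi(\xi)|\bigr]\le+\infty .$$

The supremum is over all $\varphi$ holomorphic near $Q$ such that $V_{jk}-\varphi$ vanishes on $Z(Q,c)$. By property 2, it does not depend on which $k$ with label $c$ is used.

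For integers $l$, let $N_{j,l}(z)$ be the sum of $P_z(t_Q)$ over the pairs $(Q,c)$ with $2^l\le h_j(Q,c)<2^{l+1}$. These functions are nonnegative and harmonic, and $\sum_lN_{j,l}\le\nu_{\mathcal L}$.

Call $z$ *$K$-regular for $j$* if both of the following hold:

- **(R1)** The mean of $|b_{\mathcal L}-b_{\mathcal L}(z)|^2+|n-n(z)|^2$ on the circle of radius $y/2$ about $z$ is less than $1/K$.
- **(R2)** $N_{j,l}(z)<1/K$ whenever $|l-\log_2y|\le K$.

From now on $0<\varepsilon\le\min(\delta,1/324)$.

**Lemma 4:** *There is a $K$, depending only on $\varepsilon$ and $r,H,m,p,\delta$, with the following property. Suppose that $y\ge K$, that $b_{\mathcal L}(z)\le n(z)-\delta$, and that $z$ is $K$-regular for $j$. Then no $k\ne j$ satisfies $\varepsilon\le D^{\mathcal L}_{jk}(z)\le324\varepsilon$.*

*Proof.* Otherwise take counterexamples with $K\to\infty$, rescale, and pass to a subsequence. By (R1), the limits of $b_{\mathcal L}$ and $n$ are constants $b_0$ and $n_0\ge b_0+\delta$. Hence $\hat u_{\mathcal L}\to\pi b_0|\operatorname{Im}\zeta|$.

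By Lemma 2, the functions $y^{-1}\log|\hat V_{jk}|$ are bounded in $L^1_{\rm loc}(\mathbb R)$. We may therefore assume that they converge to a subharmonic function $w$, and then

$$w\le\pi b_0|\operatorname{Im}\zeta|,\qquad -\int w\kappa\,dt\ge\varepsilon .$$

So the open set $E=\{t\in\mathbb R:w(t)<0\}$ is not empty. We claim that

$$\Delta w/2\pi\ \ge\ n_0\,dt\quad\text{on }E. \tag{6}$$

Let $I\subset E$ be a compact interval, and consider the cells lying over $x+yI$. For some $\eta>0$ we eventually have $|\hat V_{jk}|\le e^{-2\eta y}$ on all of them.

The function $u_{\mathcal L}(z')-a-\alpha\operatorname{Re}z'$ is at most $o(y)$ when $0<\operatorname{Im}z'\le4$ and $|z'-x|=O(y)$. By monotonicity, and because $\hat u_{\mathcal L}\to0$ in $L^1_{\rm loc}(\mathbb R)$, its mean modulus on $x+yI+2i$ is $o(y)$. By Harnack's inequality, its modulus is therefore $o(y)$ throughout $I_Q+2i$ for all but $o(y)$ of the cells. Taking $\varphi=V_{jk}$ shows that $h_j(Q,c_k(Q))\ge\eta y$ for those cells.

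For each fixed $A$, (R2) shows that only $o(y)$ of the cells have this depth in $[\eta y,Ay]$. The same is then true with $A\to\infty$ sufficiently slowly. So, on all but $o(y)$ of the cells, $\hat V_{jk}$ agrees on $Z(Q,c_k(Q))$ with a holomorphic function of modulus at most $e^{-Ay/2}$.

By Lemma 3, we can make $\hat V_{jk}$ vanish on all these sets by subtracting a polynomial of modulus at most $e^{(C_2|I|-A/2)y}$ near $I$. This does not change the limit $w$ near $I$. Counting zeros proves (6).

Put $\chi=\pi b_0|\operatorname{Im}\zeta|-w\ge0$. By (6), $\chi$ is superharmonic, and not harmonic, on the connected open set $(\mathbb C\setminus\mathbb R)\cup E$. A nonnegative superharmonic function on $\mathbb C$ is constant, so $E\ne\mathbb R$. After a translation and possibly a reflection, we have $(-\rho,0)\subset E$ and $0\notin E$.

Now $\chi$ is positive and superharmonic in the disk $|\zeta|<\rho$ slit along $[0,\rho)$. Apply Hopf's boundary lemma in the variable $\sqrt\zeta$. It gives $\chi\ge c\operatorname{Im}\sqrt\zeta$ near $0$, with $c>0$. The mean of $\chi$ on $|\zeta|=s$ is thus at least a positive multiple of $\sqrt s$. On the other hand, $w(0)=0$ and $w$ is subharmonic, so this mean is at most $2b_0s$. For small $s$ this is a contradiction. ∎

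### 4. Many defects arise at the same point

Suppose that Theorem 2 is false. Call $(\mathcal L,z)$ *admissible* if $D^{\mathcal L}_{jk}(z)<\varepsilon$ for all distinct $j,k\in\mathcal L$. Define

$$e_*=\lim_{R\to\infty}\inf\{e_{\mathcal L}(z):(\mathcal L,z)\text{ admissible},\ |\mathcal L|\ge R,\ y\ge R\}.$$

The infimum runs over all cell systems with the given $r,H,m,p$ and all bandwidths.

For a fixed list, dominated convergence gives $D^{\mathcal L}_{jk}(iy)\to0$ and $b_{\mathcal L}(iy)\to\beta$ as $y\to\infty$. Also $\liminf n(iy)\ge d$. By assumption there are arbitrarily large lists with $d\ge\beta+4\delta$. Hence

$$-C_1\le e_*\le-3\delta. \tag{7}$$

The number $e_*$ may depend on $\varepsilon$, but these bounds do not.

**Lemma 5:** *For every $R$ there are lists $\mathcal S\subset\mathcal L$ and a point $z$ such that $|\mathcal S|\ge R$, $y\ge R$, $e_{\mathcal L}(z)\le e_*+\varepsilon$, and*

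$$\varepsilon\le D^{\mathcal L}_{jk}(z)\le324\varepsilon\qquad\text{for all distinct }j,k\in\mathcal S .$$

*Proof.* Take $K$ from Lemma 4, and fix a large $Y\ge\max(R,K,1)$. Choose an admissible $(\mathcal L,z_0)$ with $y_0\ge2Y$ and $e_{\mathcal L}(z_0)\le e_*+\varepsilon/2$. We may take $|\mathcal L|$ as large as we wish.

Let $z_{s+1}$ be uniformly distributed on the circle of radius $y_s/2$ about $z_s$. Harmonic functions of $z_s$ are martingales. The sequence $\log y_s$ is a random walk with bounded steps and negative drift. Stop at the first time $\tau$ at which $y_\tau<2Y$. Then $y_s\ge Y$ for all $s\le\tau$.

Put $q_0=\varepsilon/(4C_1)$. Apply the maximal inequality to the nonnegative martingale $e_{\mathcal L}+C_1$. With probability at least $2q_0$,

$$e_{\mathcal L}(z_s)\le e_*+\varepsilon\qquad\text{for all }s\le\tau. \tag{8}$$

Wherever this inequality holds, (7) gives $b_{\mathcal L}\le n-2\delta$. Let $\sigma$ be the first time it fails, or $\tau$ if it does not fail.

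Fix $j$. We bound the expected number of times $s<\sigma$ at which $z_s$ is not $K$-regular for $j$.

Up to time $\sigma$, the martingales $b_{\mathcal L}(z_s)$ and $n(z_s)$ are bounded by $3C_1$, by Harnack's inequality. The expected sum of their squared increments is therefore at most $C$. So (R1) fails at most $CK$ times in expectation.

For (R2), the probability that $N_{j,l}(z_s)$ ever reaches $1/K$ is at most $KN_{j,l}(z_0)$. From any starting point, the expected number of times with $|l-\log_2y_s|\le K$ is bounded in terms of $K$. Use the strong Markov property, sum over $l$, and recall that $\sum_lN_{j,l}(z_0)\le C_1$.

Altogether, the expected number of irregular times is at most some $N_0$ independent of $j$, $\mathcal L$, and $z_0$. Put $N=N_0/q_0+1$. For each $j$, with probability at least $q_0$, (8) holds and $j$ has at most $N$ irregular times in $[0,\tau]$. By averaging over $j$, we may fix a path satisfying (8) for which at least $q_0|\mathcal L|$ members have at most $N$ irregular times.

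Among these members, a fraction at least $p^{-CY^2}$ have identical labels at all cells with $|t_Q-x_\tau|\le Y^2$. For any two of the latter, Eq. (3) and property 2 give $b_{jk}(z_\tau)\ge n(z_\tau)-C/Y$. By (5),

$$D^{\mathcal L}_{jk}(z_\tau)\ge2\delta-C/Y\ge\varepsilon,$$

provided that $Y$ was chosen large enough.

Let $s(j,k)$ be the first time at which $D^{\mathcal L}_{jk}\ge\varepsilon$. It is positive by admissibility, so the defect at that time is at most $324\varepsilon$. By Lemma 4, this time is irregular for both $j$ and $k$.

Color the pair $j<k$ by two numbers: the rank of $s(j,k)$ among the irregular times of $j$, and its rank among those of $k$. There are at most $N^2$ colors. If $|\mathcal L|$ is large enough, Ramsey's theorem gives a monochromatic set $\mathcal S$ with at least $R$ members. On it, $s(j,k)$ is determined by the smaller index and also by the larger one, so it is constant. The point of the path at this time is the required $z$. ∎

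### 5. Consequences of minimality

Apply Lemma 5 with $R\to\infty$, and rescale. For each $N$, the functions $\hat u_{jk}$, $j,k\in\mathcal S$, lie in a fixed compact subset of $L^1[-N,N]$. Ramsey's theorem therefore eventually gives $N$ members all of whose functions $\hat u_{jk}$ are within $N^{-3}$ of one another in that space. Their maximum is within $1/N$ of each of them.

Shrinking $\mathcal S$ and passing to a subsequence, we may thus assume that $|\mathcal S|\to\infty$, that $\hat u_{\mathcal L}\to u$, and that $\hat u_{\mathcal S}\to v$. We may also assume that $\hat u_{\mathcal S}-\hat u_{jk}\to0$ in $L^1_{\rm loc}(\mathbb R)$, uniformly over the pairs in $\mathcal S$. With $\psi=u-v\ge0$, Lemma 2 gives

$$\varepsilon\le\int\psi\kappa\,dt\le324\varepsilon. \tag{9}$$

Denote the limits of $b_{\mathcal L},b_{\mathcal S},n,\nu_{\mathcal L},\nu_{\mathcal S}$ by $b_u,b_v,n,\nu,\nu'$, and use the same letters for their boundary values. Then $\nu'\le\nu$. Put

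$$e_u=b_u-n+\theta\nu,\qquad e_v=b_v-n+\theta\nu'.$$

For each fixed $\zeta$ in the upper half-plane, $D^{\mathcal S}_{jk}(x+y\zeta)\to0$ uniformly in $j,k$. Indeed, the functions $\hat u_{\mathcal S}-\hat u_{jk}$ tend to zero locally and are bounded in $L^1(\omega)$. So $(\mathcal S,x+y\zeta)$ is eventually admissible. By the definition of $e_*$, the harmonic function

$$X=e_v-e_*$$

is nonnegative. On the other hand, $e_u(i)\le e_*+\varepsilon$, and $b_v(i)\le b_u(i)+324\varepsilon$ by (5). Therefore

$$X(i)+\theta(\nu-\nu')(i)\le325\varepsilon. \tag{10}$$

Now let $E=\{t:u(t)>v(t)\}$. The next lemma shows that $\mathcal S$ loses labels on $E$.

**Lemma 6:** *Almost everywhere on $E$, $\ m(\nu-\nu')\ge n-b_u$.*

*Proof.* Let $t_0\in E$ be a Lebesgue point of $u$, $n$, and $\nu-\nu'$ at which $\nabla u$ has a finite nontangential limit. Since $\partial_yu\geq0$, Fatou's theorem shows that almost every point of $E$ qualifies.

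Choose $c$ with $v(t_0)<c<u(t_0)$. Then $v(t_0+is)<c$ for some $s>0$. By monotonicity, $\hat u_{\mathcal S}\le c$ eventually holds on a fixed disk $|\zeta-t_0|\le2\rho$. Decrease $\rho$ so that $c'=c+2C_2\rho<u(t_0)$.

Fix $j\in\mathcal S$. There are real points $t'\to t_0$ with $\hat u_{\mathcal L}(t')\ge u(t_0)-o(1)$. By the triangle inequality, some $k\in\mathcal L$ satisfies

$$y^{-1}\log|\hat V_{jk}(t')|\ge u(t_0)-o(1).$$

Call $Q$ *shared* if $c_k(Q)=c_{j'}(Q)$ for some $j'\in\mathcal S$. In that case $V_{jk}-V_{jj'}=V_{j'k}$ vanishes on $Z(Q,c_k(Q))$. For the cells over $|t-t_0|\le\rho$ we have $|\hat V_{jj'}|\le e^{cy}$. Lemma 3 therefore gives a polynomial $q$, with $|q|\le e^{c'y}$ on the disk, such that $\hat V_{jk}-q$ has at least $n_Q$ zeros in each shared cell over this interval.

A subsequence of $y^{-1}\log|\hat V_{jk}-q|$ converges in the disk to a subharmonic function $w$ with

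$$w\le\max(u,c'),\qquad w(t_0)\ge u(t_0).$$

A cell that is not shared has $\nu_{\mathcal L}(Q)-\nu_{\mathcal S}(Q)\ge1$ and $n_Q\le m$. Hence $\Delta w/2\pi\ge[n-m(\nu-\nu')]\,dt$ near $t_0$. By Jensen's formula, the mean of $w$ on $|\zeta-t_0|=s$ is at least

$$u(t_0)+2s\,[n-m(\nu-\nu')](t_0)+o(s).$$

For an upper bound, fix $\eta>0$. When $s$ is small, each point $\zeta=t+iy'$ of this circle satisfies

$$\max(u(\zeta),c')\le u\bigl(t+i(|y'|+\eta s)\bigr)=u(t_0)+\alpha_0(t-t_0)+\pi b_u(t_0)(|y'|+\eta s)+o(s),$$

where $\alpha_0$ is the nontangential limit of $\partial_xu$. So the mean of $w$ is at most $u(t_0)+(2+\pi\eta)s\,b_u(t_0)+o(s)$. Let $s\to0$ and then $\eta\to0$. ∎

Almost everywhere outside $E$, the boundary values of $u$ and $v$ agree. Since $v\le u$ in the half-plane, it follows that $b_v\le b_u$ at these points, and hence that $e_u\ge e_v\ge e_*$ there.

Because $b_u$ is nonnegative and the other terms of $e_u$ are bounded, $\int e_u\,d\omega\le e_u(i)\le e_*+\varepsilon$. Consequently $\int_E(e_u-e_*)\,d\omega\le\varepsilon$. Combining this with (7), Lemma 6, and (10), we obtain

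$$3\delta\,\omega(E)-\varepsilon\le\int_E(n-b_u)\,d\omega\le m(\nu-\nu')(i)\le325m\varepsilon/\theta .$$

We have shown that

$$\omega(E)\le C\varepsilon,\qquad b_v\le C_1+X,\qquad X\ge0,\qquad X(i)\le325\varepsilon. \tag{11}$$

### 6. The contradiction

We show that (11) makes $\int\psi\kappa\,dt$ much smaller than $\varepsilon$.

Since $\int\psi\,d\omega\le\psi(i)\le C$, the range $|t|>T$ contributes at most $CT^{-4}$ to this integral. Choose $T=(2C/\varepsilon)^{1/4}$, and let $E'=E\cap[-T,T]$. By (9) and (11),

$$\int_{E'}\psi\kappa\,dt\ge\varepsilon/2,\qquad |E'|\le\pi(1+T^2)\,\omega(E)\le C\varepsilon^{1/2}. \tag{12}$$

For $0<s\le1$, the monotonicity of $u$ gives

$$\psi(t)\le\psi(t+is)+\pi\int_0^sb_v(t+iy')\,dy'. \tag{13}$$

For the first term, use the representation of $\psi$ in Lemma 2, and split the Poisson integral at distance 1 from $t$. This gives

$$\psi(t+is)\le\frac1{\pi s}\int_{t-1}^{t+1}\psi(t')\,dt'+Cs(1+t^2)\psi(i).$$

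By (9), therefore,

$$\kappa(t)\psi(t+is)\le\frac{C\varepsilon}{s}+\frac{Cs}{1+t^2}.$$

The integral of this over $E'$ is at most $C\varepsilon^{3/2}/s+Cs\varepsilon$.

For the second term, positivity of $X$ gives $\int X(t+iy')\,d\omega(t)\le X(i+iy')\le2X(i)$ when $y'\le1$. By (11), the integral of the second term of (13) against $\kappa$ over $E'$ is at most $Cs\varepsilon$.

Take $s=\varepsilon^{1/4}$. Then (12) yields

$$\varepsilon/2\le C\varepsilon^{5/4},$$

with $C$ independent of $\varepsilon$. This is false for small $\varepsilon$, and Theorem 2 is proved. ∎
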